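\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\risk}{\mathcal E}
\newcommand{\aff}{\mathcal E_{\mathrm{aff}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
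\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Necessary and sufficient conditions for the convergence of\\
gradient descent in the training of overparameterized\\
artificial neural networks with zero initial biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent drives the training loss of a wide shallow network to zero if the
limiting Gram matrix is positive definite. Under Kaiming initialization, which sets the
biases to zero, this matrix can be singular for pairwise distinct inputs. Kernel theory
then gives no information about long training times. We prove a converse to the kernel
convergence theorem for rectified linear unit networks with fixed outer weights and
positive one-dimensional inputs. For small learning rates, the probability of reaching
zero loss tends to one with the width \emph{if and only if the labels are an affine
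function of the inputs}. The reason is that, for every label vector and with probability
bounded away from zero, the network remains concave on the data forever, and likewise
convex. This is not an effect of lazy training: we also prove that the same networks can
outperform their kernel, and can reach zero loss where the kernel cannot. Finally, we
show that a piecewise affine activation function guarantees convergence on all pairwise
distinct nonzero inputs, in all dimensions, if and only if it has a kink away from the
origin. The main tool is a bound on the displacement of the parameters that is uniform
in the width and in time.
\end{abstract}

\begin{center}
gradient descent, Kaiming initialization, singular Gram matrix, non-convergence
\end{center}

\tableofcontents

\section{Introduction}\label{sec:intro}

Artificial neural networks (ANNs) are trained by applying gradient descent (GD) to a
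non-convex and non-smooth function, and the training error nevertheless often tends to
zero. The usual explanation is overparameterization: a randomly initialized ANN should
fit any data once it is wide enough. This article examines that explanation for the
standard initialization of He et al.~\cite{He}, in which the weights are normally
distributed and the biases are zero.

The literature supports the explanation in two ways. There are convergence results in
the kernel regime, where a wide ANN stays close to its linearization and the rate is
governed by the smallest eigenvalue of a Gram matrix (cf., e.g.,
\cite{ALS,COB,Du,Jacot,MOSW,OS}). There are also results in the mean-field regime, for
instance for sufficiently spread initial distributions under a convergence hypothesis
(cf.\ \cite{CB,PPP,Woj}) and for linearly independent inputs (cf.\ \cite{CVB}). Du et
al.~\cite{Du} assume that no two inputs are parallel. Jentzen \& Kr\"oger~\cite{JK}
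consider Kaiming initialization, trainable biases, and piecewise affine activation
functions. They prove linear convergence when the Gram matrix is positive definite
\cite[Theorem~4.3]{JK}, and they assert that pairwise distinct inputs suffice
\cite[Theorem~1.1]{JK}. The latter assertion relies on \cite[Lemma~2.13]{JK}, whose proof
treats the initial bias as a free variable although it is zero. For the rectified linear
unit (ReLU) and positive one-dimensional inputs, the Gram matrix has the entries
$\frac12(1+x_ix_j)$ and hence rank at most two.

A singular Gram matrix does not decide whether GD converges, because the biases move and
the linearization is only valid for a limited time. The closest earlier work on this
question is that of Holzm\"uller \& Steinwart~\cite{HS}, who train all layers and point
out the finite rank of the kernel. They prove that GD fails on one-dimensional data
whose regression lines have intercepts that are sufficiently small in terms of the
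width. In that case no kink of the ANN ever reaches a data point. For a fixed data set
and growing width, their condition describes a null set of labels. Boursier \&
Flammarion~\cite{BF} prove failure on an open set of three-point data sets, but for small
initialization in the mean-field scaling. Here we treat all labels under Kaiming
initialization.

We use the training process of \cite{JK} with scalar output. Let $\sigma\colon\R\to\R$
be continuous, piecewise affine with finitely many kinks, and not affine. Let
$x_1,\dots,x_m\in\R^d\setminus\{0\}$ be pairwise distinct, let $z_i=(x_i,1)$, and let
$y\in\R^m$. An ANN of width $n$ has, at step $t\in\N_0$, the outputs and the risk
\begin{equation}\label{eq:model}
 f_i(t)=b(t)+\sum_{k=1}^n a_k\,\sigma(\ip{\theta_k(t)}{z_i}),\qquad
 \risk(t)=\tfrac1m\norm{y-f(t)}^2 .
\end{equation}
Initially $b(0)=0$ and $\theta_k(0)=(w_k,0)$, where the $w_k\sim N(0,\frac2dI)$ and the
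$a_k\sim N(0,\frac2n)$ are independent. The outer weights $a_k$ are fixed. The
parameters $\theta_k$ and $b$ are trained by GD with learning rate $\gamma$, using the
left derivative $\sigma'$. For events $B$ that depend on $n$ and $\gamma$ we write
\[
 \P_\infty(B)=\liminf_{n\to\infty}\,\liminf_{\gamma\searrow0}\,\P(B).
\]
If $d=1$, we call a vector in $\R^m$ affine, convex, or concave if it consists of the
values of such a function at the inputs. We write $x=(x_1,\dots,x_m)$ and
$\one=(1,\dots,1)$, and $\aff$ denotes the risk of the least squares regression line.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma(v)=\max\{v,0\}$, $d=1$, $m\ge3$, $0<x_1<\dots<x_m$, and $\xi\sim N(0,2)$.
Then there exists $\Lambda\in(0,\infty)$ such that the following holds for every
$y\in\R^m$.
\begin{enumerate}[(i)]
\item We have $\P_\infty(\lim_{t\to\infty}\risk(t)=0)=1$ if and only if $y$ is affine.
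If $y$ is not affine, there exists $\varrho>0$ with
$\P_\infty(\inf_t\risk(t)\ge\varrho)\ge\P(\xi\ge\Lambda\norm y)>0$.
\item The events $B_\cap=\{\forall t\colon f(t)\text{ is concave}\}$ and
$B_\cup=\{\forall t\colon f(t)\text{ is convex}\}$ satisfy
\[
 \min\{\P_\infty(B_\cap),\P_\infty(B_\cup)\}\ge\P(\xi\ge\Lambda\norm y),\qquad
 \P_\infty(B_\cap\cup B_\cup)\ge\P(|\xi|\ge\Lambda\norm y).
\]
\item For the shifted labels $y+\beta\one$ we have $\P_\infty(B_\cap)\to1$ as
$\beta\to\infty$.
\end{enumerate}
\end{theorem}

The affine vectors form the range of the Gram matrix. Item (i) therefore says that
unlimited width and unlimited time guarantee nothing beyond what the kernel can fit. In
particular, in this setting the convergence asserted in \cite[Theorem~1.1]{JK} fails for
every label vector outside a two-dimensional subspace. By (ii) and (iii), failure is
almost certain for small labels that are neither convex nor concave, and for arbitrary
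non-concave labels after a large constant has been added.

The constant $\Lambda$ from our proof is very large, and in Theorem~\ref{thm:main} the
learning rate has to be small in terms of the width. For convex labels we remove both
drawbacks.

\begin{theorem}\label{thm:explicit}
In the situation of Theorem~\ref{thm:main}, let $y$ be convex and not affine, and assume
that its regression line $\alpha x+\beta\one$ satisfies $\beta\ge0$. Then for every
$\varepsilon>0$ there exists $n_0$ such that for all $n\ge n_0$ and
$0<\gamma\le(2x_m^2+4)^{-1}$ we have
\[
 \P\Bigl(\aff\le\inf_t\risk(t)\le\limsup_{t\to\infty}\risk(t)\le\aff+\varepsilon\Bigr)
 \ge\P(\xi<\alpha)-\varepsilon .
\]
\end{theorem}

For example, let $x_1=1,\dots,x_m=2$ be equally spaced and let $y_i=x_i^2+3$. Then
$\alpha=3$ and $\beta>0$. For every large width and every $\gamma\le\frac1{12}$, with
probability at least $0.98$, the ANN never does better than a straight line.

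These results might suggest that the ANN simply follows its kernel forever. The next
theorem shows that it does not.

\begin{theorem}\label{thm:beyond}
In the situation of Theorem~\ref{thm:main} there exist $\alpha_0,\beta_0>0$ with the
following property. For every concave and non-affine $y^0\in\R^m$ there exists
$\varrho>0$ such that, for the labels $y=y^0+K(\alpha_0x+\beta_0\one)$,
\[
 \lim_{K\to\infty}\P_\infty\bigl(\inf\nolimits_t\risk(t)\le\aff-\varrho\bigr)=1 .
\]
If $m=3$, then $\lim_{K\to\infty}\P_\infty(\lim_{t\to\infty}\risk(t)=0)=1$.
\end{theorem}

For $K\to-\infty$, Theorem~\ref{thm:explicit} applied to $-y$ shows that the risk stays
at or above $\aff$ with probability close to one. Thus the affine part of the labels
decides whether their nonlinear part is learned. Our last theorem identifies the
activation functions for which pairwise distinct inputs do suffice.

\begin{theorem}\label{thm:activation}
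\leavevmode
\begin{enumerate}[(i)]
\item Assume that $\sigma$ has a kink in $\R\setminus\{0\}$. Then for every $d$ and all
pairwise distinct nonzero inputs there exist $c,\gamma_0>0$ such that for every $y$
\[
 \lim_{n\to\infty}\inf_{0<\gamma\le\gamma_0}
 \P\bigl(\forall t\colon\risk(t)\le(1-c\gamma)^t\risk(0)\bigr)=1 .
\]
\item Assume that $0$ is the only kink of $\sigma$. Then there are six pairwise distinct
inputs in $\R\setminus\{0\}$ and, for every $\varepsilon>0$, a nonempty open set of
labels for which $\P_\infty(\inf_t\risk(t)\ge\frac1{36})\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

Item (ii) covers the ReLU, every leaky ReLU, and the absolute value. The one-dimensional
results also apply to inputs on a line through the origin of $\R^d$, since only the
component of $w_k$ along that line matters. The variance of $\xi$ is then $2/d$. We do
not treat trained outer weights or vector-valued outputs, and we do not know whether
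Theorem~\ref{thm:main} holds for a learning rate that is independent of the width.

We now describe the mechanism informally. While the ANN fits the affine part of the
data, neurons with $a_k>0$ and neurons with $a_k<0$ drift in opposite directions. For
suitable initial residuals only the latter move their kinks into the data, and they can
only contribute concave functions. Of the order of $\sqrt n$ kinks enter, and these
neurons may later grow until they change the output by a fixed amount. The difficulty is
to show that this nonlinear phase never draws in even one neuron with $a_k>0$. We do so
by proving that, up to an error which vanishes with $\gamma$,
\begin{equation}\label{eq:key}
 \sum_{k=1}^n|a_k|\,\norm{\theta_k(t)-\theta_k(s)}\le C\sqrt{|\risk(s)-\risk(t)|}
 \qquad\text{for all }s\le t,
\end{equation}
where $C$ depends only on $\sigma$ and the inputs. The proof of \eqref{eq:key} uses the
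theorem of G\"unt\"urk \& Thao~\cite{GT} that products of projections onto finitely many
subspaces have trajectories of bounded length.

Section~\ref{sec:framework} introduces the framework and collects what the Gram matrix
can tell. Section~\ref{sec:displacement} establishes \eqref{eq:key}.
Section~\ref{sec:error} combines the two and proves the four theorems.

\section{Mathematical framework for gradient descent (GD) processes}\label{sec:framework}

We fix the notation in Setting~\ref{set:gd}. Lemma~\ref{lem:gram} gives a corrected
criterion for the positive definiteness of the Gram matrix. Lemma~\ref{lem:lin} and
Corollary~\ref{cor:lin} are qualitative versions of the arguments in \cite{Du,JK}, which
we include to keep the article self-contained.

\subsection{Description of the GD processes}

\begin{setting}\label{set:gd}
Consider the model \eqref{eq:model} with its random initialization. Let $Z$ be the matrix
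with rows $z_1,\dots,z_m$, let $A(u)=\diag(\sigma'(\ip u{z_i}))_{i}\,Z$ for
$u\in\R^{d+1}$, and let
\[
 G=\E\bigl[A(\theta_1(0))A(\theta_1(0))^\top\bigr],\qquad H=2G+\one\one^\top .
\]
Let $\lambda$ be the smallest positive eigenvalue of $H$, let $h=2\gamma/m$ satisfy
$h\norm H\le1$, let $e(t)=y-f(t)$, and assume for all $k$ and $t$ that
\begin{equation}\label{eq:gd}
 \theta_k(t+1)=\theta_k(t)+ha_kA(\theta_k(t))^\top e(t),\qquad
 b(t+1)=b(t)+h\ip\one{e(t)} .
\end{equation}
\end{setting}

Note that $h\le1$ and $\norm{I-hH}\le1$. We write $P_V$ for the orthogonal projection
onto the span of a set $V$. The letters $c$ and $C$ denote positive constants that may
change from line to line.

A statement holds \emph{with high probability} if it holds on events that are determined
by the initialization, do not depend on $h$, and have probability tending to $1$ as
$n\to\infty$. We will use the following consequence of Fatou's lemma without further
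comment. If every outcome in an event $\Omega_n$ belongs to $B$ for all sufficiently
small $h$, then $\P_\infty(B)\ge\liminf_n\P(\Omega_n)$.

\subsection{Positive definiteness of Gram matrices for kinks away from the origin}

\begin{lemma}\label{lem:gram}
Assume Setting~\ref{set:gd} and assume that $\sigma$ has a nonzero kink. Then $G$ is
positive definite.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Suppose that $q\ne0$ and $\ip q{Gq}=0$. The function
$w\mapsto\sum_jq_j\sigma'(\ip w{x_j})z_j$ then vanishes almost everywhere. It is locally
constant off the hyperplanes $\{\ip w{x_j}=\tau'\}$ with $q_j\neq0$ and $\tau'$ a kink,
so it vanishes off these hyperplanes.

Choose a kink $\tau$ of maximal absolute value, and choose $i$ with $\norm{x_i}$ minimal
subject to $q_i\ne0$. If one of the above hyperplanes equals $\{\ip w{x_i}=\tau\}$, then
$x_j=(\tau'/\tau)x_i$, and our choices force $(x_j,\tau')=\pm(x_i,\tau)$. Cross
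$\{\ip w{x_i}=\tau\}$ at a point that lies on no different hyperplane. The jump of the
function is a nonzero multiple of $(x_i,1)$ plus a multiple of $(-x_i,1)$. These two
vectors are linearly independent, so the jump is nonzero. This is a contradiction.
\end{proof}

\subsection{Linearization of GD processes}

\begin{lemma}\label{lem:lin}
Assume Setting~\ref{set:gd} and let $L,\varepsilon>0$. Then with high probability, for
all $h$ and $t$ with $h\sum_{j=0}^t\norm{e(j)}\le L$, we have
$\norm{e(t+1)-(I-hH)e(t)}\le\varepsilon h\norm{e(t)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Up to time $t+1$, each number $\ip{\theta_k}{z_i}$ moves by at most $CL|a_k|$. Let $\cK$
be the set of $k$ for which some $\ip{w_k}{x_i}$ lies within $CL|a_k|$ of a kink. Since
$\ip{w_k}{x_i}$ has a bounded density and is independent of $a_k$, we have
$\E[\sum_{k\in\cK}a_k^2]\le CL\sum_k\E[|a_k|^3]\to0$. Put $A_k=A(\theta_k(0))$. In step
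$t$, a neuron $k\notin\cK$ changes $f$ by exactly $ha_k^2A_kA_k^\top e(t)$, and any
neuron changes $f$ by at most $Cha_k^2\norm{e(t)}$. The quantity to be estimated is
therefore at most
\[
 \Bigl(C\sum_{k\in\cK}a_k^2+\Bigl\|\sum_{k=1}^na_k^2A_kA_k^\top-2G\Bigr\|\Bigr)
 h\norm{e(t)} .
\]
The bracket tends to $0$ in probability by the Markov and Chebyshev inequalities.
\end{proof}

\begin{corollary}\label{cor:lin}
Assume Setting~\ref{set:gd} and let $T,\delta>0$. Then with high probability
\begin{enumerate}[(i)]
\item $\norm{e(t)-(I-hH)^te(0)}\le\delta$ for all $h$ and $t$ with $ht\le T$, and
\item if $G$ is positive definite, $\norm{e(t)}\le(1-h\lambda/2)^t\norm{e(0)}$ for all
$h$ and $t$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
The second moment of $e(0)$ is bounded in $n$, so it suffices to work on
$\{\norm{e(0)}\le R\}$ for an arbitrary fixed $R$. For (i), apply Lemma~\ref{lem:lin}
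with $L=2RT$ and $\varepsilon\le1/(2T)$. Induction gives
$\norm{e(t)}\le(1+\varepsilon h)^tR\le2R$ for $ht\le T$. The one-step errors then add up
to at most $2RT\varepsilon$, which is at most $\delta$ for small $\varepsilon$. For (ii),
apply Lemma~\ref{lem:lin} with $L=2R/\lambda$ and $\varepsilon=\lambda/2$, and use
induction on $t$.
\end{proof}

\section{Analysis of weights and biases over unbounded training times}
\label{sec:displacement}

This section is deterministic and makes no assumption on the width. Its main result,
Proposition~\ref{prop:disp}, is the precise form of \eqref{eq:key}. We split a trajectory
into boundedly many plateaus and transitions. Lemma~\ref{lem:proj} controls the
transitions with a constant that is independent of the width. Lemma~\ref{lem:plateau}
shows that the parameters hardly move on a plateau, however long it lasts.
Lemma~\ref{lem:shadow} removes the oscillations of GD across the kinks.

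\begin{setting}\label{set:det}
Let $d=1$ and $m\ge2$, let the inputs be pairwise distinct, let $0$ be the only kink of
$\sigma$, and let $\sigma(0)=0$. Let $n\in\N$, $a_1,\dots,a_n\in\R\setminus\{0\}$,
$y\in\R^m$, and $h\in(0,1]$. Let $\Theta(t)=(\theta_1(t),\dots,\theta_n(t),b(t))$ follow
\eqref{eq:model} and \eqref{eq:gd}, with $e=y-f$, from an arbitrary initial value.
\end{setting}

The assumption $\sigma(0)=0$ is no restriction, since the constant $\sigma(0)\sum_ka_k$
can be absorbed into $b(0)$.

\subsection{Products of averaged projections}

The first half of the next proof treats exact projections. That case is due to
G\"unt\"urk \& Thao~\cite{GT}.

\begin{lemma}\label{lem:proj}
Let $v_1,\dots,v_N\in\R^m\setminus\{0\}$. Then there exists $C$ such that for all
$J\in\N$, all $p_{j,l}\ge0$ with $\sum_lp_{j,l}\norm{v_l}^2\le1$, and all sequences with
$r_{j+1}=r_j-\sum_lp_{j,l}\ip{v_l}{r_j}v_l$ we have
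\[
 \sum_{j<J}\sum_{l=1}^Np_{j,l}|\ip{v_l}{r_j}|\le C(\norm{r_0}^2-\norm{r_J}^2)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We may assume that $\norm{v_l}=1$. Consider first a finite sequence in which every step
is the orthogonal projection onto some $v_l^\perp$. Let $S$ be the sum of the step
lengths and let $\Delta$ be the total decrease of the squared norm. We claim that
$S\le C_q\sqrt\Delta$ if at most $q$ different indices occur. This holds with $C_0=0$.

Suppose that exactly $q\ge1$ indices occur. Projecting the sequence onto the span of the
corresponding $v_l$ changes neither $S$ nor $\Delta$. On this span we have
$\norm u\le B\max_l|\ip{v_l}u|$, where the maximum is over the $q$ indices and $B\ge1$
can be chosen uniformly over all index sets. Cut the sequence into consecutive blocks,
ending a block as soon as it has used all $q$ indices. Only the last block can be
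incomplete, and the first one is complete. Put $C'=C_{q-1}+1$. Treating the final step
separately, we see that every block has length $S'\le C'\sqrt{\Delta'}$, where $\Delta'$
is its decrease of the squared norm. A complete block starting at $u$ visits all $q$
hyperplanes, so
\[
 \norm u\le BS'\le BC'\sqrt{\Delta'} .
\]
It therefore contracts the norm by the factor $\vartheta=(1-(BC')^{-2})^{1/2}<1$. If
$u_0$ is the initial point, we obtain
$S\le C'\norm{u_0}/(1-\vartheta)\le B(C')^2\sqrt\Delta/(1-\vartheta)$. This proves the
claim.

Now let $X_0=r_0$. Independently for each $j$, let $X_{j+1}$ be the projection of $X_j$
onto $v_l^\perp$ with probability $p_{j,l}$, and let $X_{j+1}=X_j$ with the remaining
probability. Then $\E[X_j]=r_j$. The claim and Jensen's inequality give
\[
 \sum_{j<J}\sum_lp_{j,l}|\ip{v_l}{r_j}|\le\E\Bigl[\sum_{j<J}\norm{X_{j+1}-X_j}\Bigr]
 \le C_N\bigl(\norm{r_0}^2-\E[\norm{X_J}^2]\bigr)^{1/2}.
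\]
It remains to note that $\E[\norm{X_J}^2]\ge\norm{r_J}^2$.
\end{proof}

\subsection{Displacement of the parameters on plateaus}

The induction in the next proof is in the spirit of Meshulam's boundedness theorem for
products of affine projections~\cite{Mesh}.

\begin{lemma}\label{lem:plateau}
Assume Setting~\ref{set:det}. Then there exists $C$, depending only on $\sigma$, the
inputs, and $a_1,\dots,a_n$, such that for every finite interval $I\subseteq\N_0$ on
which $\norm e\le R$ we have $\diam\Theta(I)\le C(\diam e(I)+hR)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
Put $\Delta=\diam e(I)+hR$ and $\ell_{k,i}(\Theta)=\ip{\theta_k}{z_i}$. We say that
$(k,i)$ \emph{switches} on an interval if $\ell_{k,i}(\Theta(t))$ takes both a positive
and a non-positive value there. Let $\mathcal S$ be the set of pairs that switch on $I$,
and let $W$ be the common kernel of the $\ell_{k,i}$ with $(k,i)\in\mathcal S$. We use
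induction on $\#\mathcal S$. We first show that
\begin{equation}\label{eq:normal}
 \dist(\Theta(t),W)\le C\Delta\qquad\text{for all }t\in I .
\end{equation}
This is trivial if $\mathcal S$ is empty. Otherwise, let $I'\subseteq I$ be a minimal
interval that contains $t$ and on which all pairs of $\mathcal S$ switch. Removing an
endpoint different from $t$ leaves an interval on which fewer pairs switch. Since one GD
step has length at most $ChR$, the induction hypothesis gives
$\diam\Theta(I')\le C\Delta$. Hence $|\ell_{k,i}(\Theta(t))|\le C\Delta$ for all
$(k,i)\in\mathcal S$, and \eqref{eq:normal} follows.

For $(k,i)\notin\mathcal S$ let $s_{k,i}$ be the constant value of
$\sigma'(\ell_{k,i}(\Theta(t)))$ on $I$, and put $s_{k,i}=0$ otherwise. Define a linear
map $J$ by $(J\Theta)_i=b+\sum_ka_ks_{k,i}\ell_{k,i}(\Theta)$. By \eqref{eq:normal} we
have $\norm{f(t)-JP_W\Theta(t)}\le C\Delta$ on $I$. The terms in \eqref{eq:gd} that
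belong to switching pairs are orthogonal to $W$, so
\[
 P_W(\Theta(t+1)-\Theta(t))=h(JP_W)^\top e(t)\qquad\text{for }t\in I.
\]
For $s,t\in I$, the vector $P_W(\Theta(t)-\Theta(s))$ therefore lies in the range of
$(JP_W)^\top$, on which $JP_W$ is injective. Its image under $JP_W$ has norm at most
$C\Delta$, so its own norm is at most $C\Delta$. Together with \eqref{eq:normal} this
completes the induction. The constants are uniform because only finitely many
$\mathcal S$ and $J$ can occur.
\end{proof}

\subsection{Removal of oscillations at the kinks}

The lines $z_i^\perp$ divide $\R^2$ into $4m+1$ closed \emph{faces}: the origin, $2m$
rays, and $2m$ sectors. For a face $F$ put $A_F=A(u)P_F$, where $u$ is any point in the
relative interior of $F$. The map $\varphi(u)=(\sigma(\ip u{z_i}))_i$ satisfies
$\varphi(u)=A_Fu$ on $F$. Let $\mathcal V$ be the family of subspaces of $\R^m$ that are
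spanned by $\one$ and the ranges of some of the $A_F$, and let
\[
 \cR=\{y-P_Vy\colon V\in\mathcal V\},\qquad
 r_*=\inf\{\norm r\colon r\in\cR\setminus\{0\}\}\in(0,\infty].
\]
The set $\cR$ has at most $2^{4m+1}$ elements and depends only on $\sigma$ and the data.

For subgradient flows it is known that only the gradient tangential to the current face
matters (cf., e.g., Davis et al.~\cite{DDKL}). The next lemma provides an exact
counterpart in discrete time.

\begin{lemma}\label{lem:shadow}
Assume Setting~\ref{set:det}. Then there exist $c,C>0$, depending only on $\sigma$, the
inputs, and $a_1,\dots,a_n$, such that for every $R>0$ there are sequences
$\tilde\theta_k$ and $\tilde e$ with the following properties. For all $k$ and $t$ we
have $\norm{\tilde\theta_k(t)-\theta_k(t)}+\norm{\tilde e(t)-e(t)}\le ChR$. For every $t$
with $\norm{e(t)}\le R$ there are probability vectors $(\pi_{k,F}(t))_F$ such that, with
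$K_t=\one\one^\top+\sum_{k,F}a_k^2\pi_{k,F}(t)A_FA_F^\top$,
\begin{gather}
 \tilde\theta_k(t+1)=\tilde\theta_k(t)+ha_k\sum_F\pi_{k,F}(t)A_F^\top e(t),\qquad
 \tilde e(t+1)=\tilde e(t)-hK_te(t),\label{eq:shadow}\\
 \norm{\tilde e(t+1)}^2\le\norm{\tilde e(t)}^2-ch\dist(\tilde e(t),\cR)^2+Ch^2R^2 .
 \label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Let $\mathcal P$ be the polygon that is circumscribed about the unit circle and touches
it on the $2m$ rays. Every face $F$ is the normal cone of a face $F^*$ of $\mathcal P$.
For a sector, $F^*$ is a vertex on its bisector. For a ray, $F^*$ is the edge
perpendicular to it, which joins the vertices of the two adjacent sectors. For the
origin, $F^*=\mathcal P$.

For $\rho>0$ let $\Pi(u)$ be $u$ minus its nearest point in $\rho\mathcal P$. Then $\Pi$
is $1$-Lipschitz and $\norm{\Pi(u)-u}\le C\rho$. The closed convex sets $U_F=\rho F^*+F$
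cover the plane. On $U_F$ the map $\Pi$ is affine with linear part $P_F$ and takes values
in $F$.

Suppose that $P_Fz_i\ne0$. Then $\ip\cdot{z_i}$ has the same strict sign on the compact
set $F^*$ as on the relative interior of $F$. For a ray this holds because the two
adjacent sectors are separated only by the line that contains the ray. Hence there exists
$c_0>0$, depending only on the inputs, such that
\begin{equation}\label{eq:margin}
 \dist(u,U_F)\le c_0\rho\quad\Longrightarrow\quad P_FA(u)^\top=A_F^\top .
\end{equation}

Choose $\rho=ChR$ so that $\norm{e(t)}\le R$ implies
$\norm{\theta_k(t+1)-\theta_k(t)}\le c_0\rho$ for all $k$. Put
$\tilde\theta_k=\Pi(\theta_k)$ and
$\tilde e=y-b\one-\sum_ka_k\varphi(\tilde\theta_k)$. The first assertion is then clear.
Let $\norm{e(t)}\le R$. Split the segment from $\theta_k(t)$ to $\theta_k(t+1)$ into
finitely many pieces, each contained in one $U_F$, and let $\pi_{k,F}(t)$ be the fraction
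of the parameter interval assigned to $F$. By \eqref{eq:margin}, the pieces assigned to
$F$ change $\Pi$ by $ha_k\pi_{k,F}(t)A_F^\top e(t)$, and they change $\varphi\circ\Pi$ by
$A_F$ times this vector. This proves \eqref{eq:shadow}, which in turn gives
\[
 \norm{\tilde e(t+1)}^2\le\norm{\tilde e(t)}^2-2h\ip{\tilde e(t)}{K_t\tilde e(t)}+Ch^2R^2 .
\]
For every $k$ choose $F_k$ with $\pi_{k,F_k}(t)\ge1/(4m+1)$, and let $V\in\mathcal V$ be
spanned by $\one$ and the ranges of the $A_{F_k}$. There are finitely many such choices,
so $\ip{\tilde e(t)}{K_t\tilde e(t)}\ge c\norm{P_V\tilde e(t)}^2$. Moreover,
$\tilde\theta_k(t)$ lies within $c_0\rho$ of $F_k$, so $y-\tilde e(t)$ lies within $ChR$
of $V$. It follows that $\dist(\tilde e(t),\cR)\le\norm{P_V\tilde e(t)}+ChR$, and we
obtain \eqref{eq:energy}.
\end{proof}

\subsection{Displacement bounds that are uniform in width and time}

\begin{proposition}\label{prop:disp}
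There exists $\Gamma$, depending only on $\sigma$ and the inputs, with the following
property. Assume Setting~\ref{set:det}, fix everything except $h$, and let $\eta>0$. Then
for all sufficiently small $h$
\begin{enumerate}[(i)]
\item we have $\norm{e(t)}\le\norm{e(s)}+\eta$ for all $s\le t$,
\item we have for all $s\le t$ that
\[
 |b(t)-b(s)|+\sum_{k=1}^n|a_k|\norm{\theta_k(t)-\theta_k(s)}
 \le\Gamma\max\{\norm{e(s)}^2-\norm{e(t)}^2,0\}^{1/2}+\eta,
\]
\item we have $\dist(e(t),\cR)\le\eta$ for infinitely many $t$, and
\item if $\norm{e(s)}\le r_*/8$ for some $s$, then $e(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
The constants in $O(\cdot)$ may depend on everything except $h$ and the time indices.
Apply Lemma~\ref{lem:shadow} with $R=\norm{e(0)}+1$. Put $\zeta=h^{1/8}$, and call a time
$j$ \emph{critical} if $\dist(\tilde e(j),\cR)\le\zeta$. As long as $\norm e\le R$, the
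sequence $\tilde e$ moves by $O(h)$ per step. By \eqref{eq:energy}, for small $h$,
\begin{equation}\label{eq:descent}
 \norm{\tilde e(j+1)}^2\le\norm{\tilde e(j)}^2-\tfrac c2h\dist(\tilde e(j),\cR)^2
 \qquad\text{if $j$ is not critical.}
\end{equation}
Every level that $\norm{\tilde e}$ crosses upwards therefore lies within $\zeta+O(h)$ of
one of the finitely many numbers $\norm r$, $r\in\cR$. Consequently,
\begin{equation}\label{eq:mono}
 \norm{\tilde e(t)}\le\norm{\tilde e(s)}+O(\zeta)\qquad\text{for }s\le t .
\end{equation}
By induction, this shows that $\norm{e(t)}\le R$ for all $t$. Item (i) follows. By
\eqref{eq:descent}, a run of non-critical times has length $O(h^{-5/4})$, which gives
(iii).

We turn to (ii). Call an interval a \emph{transition} if none of its interior times is
critical. Call it a \emph{plateau} if at both endpoints $\tilde e$ is within $\zeta$ of
the same $r\in\cR$. Starting from $s$, go to the first critical time, then to the last
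time in $[s,t]$ at which $\tilde e$ is within $\zeta$ of the same $r$, then to the next
critical time, and so on. This splits $[s,t]$ into at most $\#\cR$ plateaus and
$\#\cR+1$ transitions.

On a plateau, \eqref{eq:mono} gives $\norm{\tilde e}=\norm r+O(\zeta)$. Suppose that
$\tilde e$ reaches distance $2\zeta^{1/4}$ from $r$ there. Before doing so it spends at
least a constant multiple of $\zeta^{1/4}/h$ consecutive steps at a distance between
$\zeta^{1/4}$ and $2\zeta^{1/4}$ from $r$. For small $h$ this is also its distance from
$\cR$. By \eqref{eq:descent}, $\norm{\tilde e}^2$ then falls by at least a constant
multiple of $\zeta^{3/4}$, which is impossible for small $h$. Hence $e$ has diameter
$O(\zeta^{1/4})$ on a plateau, and by Lemma~\ref{lem:plateau} so does $\Theta$.

On a transition $[s',t']$ define $\bar e(s')=\tilde e(s')$ and
$\bar e(j+1)=(I-hK_j)\bar e(j)$. For small $h$ these matrices are contractions. By
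\eqref{eq:shadow}, $\tilde e$ satisfies the same recursion up to $O(h^2)$ per step. Since
$t'-s'=O(h^{-5/4})$, we obtain $\bar e-e=O(h^{3/4})$ on $[s',t']$. Using
\eqref{eq:shadow} again, we see that the left side of (ii) for the pair $(s',t')$ is at
most
\[
 h\sum_{j=s'}^{t'-1}\Bigl(|\ip\one{\bar e(j)}|
 +\sum_{k,F}a_k^2\pi_{k,F}(j)\norm{A_F^\top\bar e(j)}\Bigr)+O(h^{1/2}).
\]
Apply Lemma~\ref{lem:proj} to the family consisting of $\one$ and the nonzero columns of
all $A_F$. This family depends only on $\sigma$ and the inputs. The matrix $A_FA_F^\top$
is the sum of $vv^\top$ over its columns $v$, and $h\operatorname{tr}K_j\le1$ for small
$h$. With a constant $\Gamma_0$ that depends only on the family, the sum above is
therefore at most $\Gamma_0(\norm{\bar e(s')}^2-\norm{\bar e(t')}^2)^{1/2}$. By
\eqref{eq:mono}, the difference under the root is at most
$\norm{e(s)}^2-\norm{e(t)}^2+O(\zeta)$. Adding up all pieces proves (ii) with
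$\Gamma=(2^{4m+1}+1)\Gamma_0$.

For (iv) we may assume that $e(s)\ne0$. Apply Lemma~\ref{lem:shadow} anew with
$R=2\norm{e(s)}$. While $\norm e\le R$, we have $\norm{\tilde e}\le r_*/2$ and hence
$\dist(\tilde e,\cR)\ge\norm{\tilde e}$. Thus \eqref{eq:energy} gives
\[
 \norm{\tilde e(t)}^2\le(1-ch)^{t-s}\norm{\tilde e(s)}^2+Cc^{-1}hR^2 .
\]
If $h$ is below a threshold that does not depend on $R$, this keeps $\norm e\le R$ for
all $t\ge s$ and yields $\norm{e(t)}\le\norm{e(s)}/2$ for large $t$. Iterating the
argument proves (iv).
\end{proof}

\section{Error analysis for GD processes with singular Gram matrix}\label{sec:error}

Proposition~\ref{prop:barrier} gives pathwise conditions under which no neuron with a
positive outer weight ever changes its activation pattern. In
Subsection~\ref{sub:all} we estimate the probability of these conditions and obtain
Theorem~\ref{thm:main}. The remaining subsections prove
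Theorems~\ref{thm:explicit}, \ref{thm:beyond}, and \ref{thm:activation}.

\subsection{Pathwise error analysis}

In this subsection we assume Setting~\ref{set:gd} with $d=1$ and $m\ge2$, and we assume
that $\sigma$ is convex and has its only kink at $0$. A neuron with $\pm w_k>0$ starts in
the open sector
\[
 S_\pm=\{u\in\R^2\colon\pm x_i\ip u{z_i}>0\text{ for all }i\}.
\]
On $S_\pm$ the matrix $A(u)$ has a constant value $A_\pm$, and
$H=A_+A_+^\top+A_-A_-^\top+\one\one^\top$.

\begin{definition}[Admissible residual]
Let $\kappa>0$. A nonzero vector $p$ in the range of $H$ is \emph{$\kappa$-admissible} if
for each sign with $A_\pm\ne0$, all $h\le1/\norm H$, and all $t$ and $i$ we have
\[
 \pm x_i\Bigl\langle A_\pm^\top h\sum_{j<t}(I-hH)^jp,\;z_i\Bigr\rangle
 \ge\kappa\norm p\min\{ht,1\}.
\]
\end{definition}

\begin{proposition}\label{prop:barrier}
For every $\kappa>0$ there exist $T,\delta>0$, depending only on $\kappa$, $\sigma$, and
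the inputs, with the following property. Consider an outcome of the initialization with
all $a_k,w_k\ne0$, and a $\kappa$-admissible $p$, such that
\begin{enumerate}[(a)]
\item $\norm{e(0)-p}\le\delta\norm p$,
\item $\norm{e(t)-(I-hH)^te(0)}\le\delta\norm p$ whenever $ht\le T+1$, and
\item $\sum_{k\colon a_k>0,\,\pm w_k>0}a_k^2\ge\frac14$ for both signs.
\end{enumerate}
Then for all sufficiently small $h$ and all $t\in\N_0$, the restriction of $f(t)$ to the
positive inputs is concave.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Neurons with $a_k<0$ contribute concave functions. Neurons in $S_+\cup S_-$ are affine on
the positive inputs. It therefore suffices to show that every neuron with $a_k>0$ stays
in its initial sector. Put $Q(t)=h\sum_{j<t}e(j)$. If such a neuron has been in $S_\pm$
at all times before $t$, then
\begin{equation}\label{eq:home}
 \theta_k(t)=\theta_k(0)+a_kA_\pm^\top Q(t).
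\end{equation}
If $A_\pm=0$, it does not move. Otherwise it is still in $S_\pm$ at time $t$, provided
that the numbers $\mu_{\pm,i}(t)=\pm x_i\ip{A_\pm^\top Q(t)}{z_i}$ are non-negative. We
verify this condition for the signs with $A_\pm\neq0$.

Let $T\ge1$ and $t_1=\lceil T/h\rceil$. For $t\le t_1$, (a) and (b) give
$\norm{e(t)-(I-hH)^tp}\le2\delta\norm p$. Hence, if $\delta$ is small in terms of $T$ and
$\kappa$,
\[
 \mu_{\pm,i}(t)\ge\kappa\norm p\min\{ht,1\}-C\delta\norm p\,ht
 \ge\tfrac\kappa2\norm p\min\{ht,1\}\qquad\text{for }t\le t_1 .
\]
Since $p$ lies in the range of $H$, we also have
$\norm{e(t_1)}\le(\exp(-\lambda T)+2\delta)\norm p$.

Now let $t>t_1$ and suppose that no neuron with $a_k>0$ has left its sector before time
$t$. By \eqref{eq:home}, (c), and Proposition~\ref{prop:disp}(ii) with
$\eta=\delta\norm p$,
\[
 \tfrac14\norm{A_\pm^\top(Q(t)-Q(t_1))}\le\sum_k|a_k|\norm{\theta_k(t)-\theta_k(t_1)}
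 \le\bigl(\Gamma\exp(-\lambda T)+(2\Gamma+1)\delta\bigr)\norm p .
\]
Choose first $T$ large and then $\delta$ small. Then
$\mu_{\pm,i}(t)\ge\mu_{\pm,i}(t_1)-\frac\kappa4\norm p>0$, and induction on $t$ finishes
the proof.
\end{proof}

\subsection{Probabilistic error analysis for arbitrary labels}\label{sub:all}

In Subsections~\ref{sub:all}--\ref{sub:beyond} we are in the situation of
Theorem~\ref{thm:main}. Then $A_+=Z$ and $A_-=0$, so neurons with $w_k<0$ never move and
contribute nothing. We have $H=ZDZ^\top$ with $D=\diag(1,2)$. The matrix $M=Z^\top Z$ is
positive definite and has positive entries. Furthermore, $f(0)=\xi_nx$, where
$\xi_n=\sum_ka_k\sigma(w_k)$ converges in distribution to $\xi$ by the central limit
theorem. For $\nu\in\R^2$ the identity $HZ=ZDM$ gives
\begin{equation}\label{eq:vcirc}
 v^\nu(t):=Z^\top h\sum_{j<t}(I-hH)^jZ\nu=D^{-1}\bigl(I-(I-hDM)^t\bigr)\nu .
\end{equation}

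\begin{lemma}\label{lem:adm}
For all $\nu\in[0,\infty)^2$ we have $v^\nu(t)\ge(1-\exp(-\lambda ht))D^{-1}\nu$
entrywise. In particular, there exists $\kappa>0$ such that $Z\nu$ is $\kappa$-admissible
for all $\nu\in[0,\infty)^2\setminus\{0\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Conjugation by the diagonal matrix $D^{1/2}$ turns $N=I-hDM$ into a symmetric matrix with
spectrum in $[0,1-h\lambda]$. Hence the diagonal entries of $N^t$ lie in
$[0,\exp(-\lambda ht)]$. Conjugation by $\diag(1,-1)$ turns $N$ into a matrix with
non-negative entries. Hence the off-diagonal entries of $N^t$ are non-positive. The first
assertion now follows from \eqref{eq:vcirc}. The second follows because all entries of
$Z$ are positive.
\end{proof}

\begin{corollary}\label{cor:concave}
There exists $\Lambda$, depending only on the inputs, such that for all $y\in\R^m$,
$\alpha\in\R$, $\beta\ge0$, and $\varepsilon>0$ the following holds with high
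probability. If
\[
 \xi_n\le\alpha\qquad\text{and}\qquad
 \alpha-\xi_n+\beta\ge\Lambda\norm{y-\alpha x-\beta\one}+\varepsilon,
\]
then for all sufficiently small $h$ and all $t$ the vector $f(t)$ is concave.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Take $\kappa$ from Lemma~\ref{lem:adm} and $T,\delta$ from
Proposition~\ref{prop:barrier}. The vector $p=(\alpha-\xi_n)x+\beta\one$ is
$\kappa$-admissible and satisfies $\norm p\ge\min\{x_1,1\}(\alpha-\xi_n+\beta)$. Since
$e(0)-p=y-\alpha x-\beta\one$, condition (a) holds if
$\Lambda=(\delta\min\{x_1,1\})^{-1}$. Since $\norm p\ge\varepsilon\min\{x_1,1\}$,
condition (b) holds with high probability by Corollary~\ref{cor:lin}(i). The sums in (c)
converge in probability to $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:concave} with $\alpha=\beta=0$, with high probability the
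inequality $\xi_n\le-\Lambda\norm y-\varepsilon$ implies $B_\cap$ for small $h$. Changing
the signs of $y$ and of all $a_k$ changes the sign of $f$. Hence
$\xi_n\ge\Lambda\norm y+\varepsilon$ implies $B_\cup$ in the same sense. Letting
$\varepsilon\searrow0$ proves (ii).

For (iii), apply Corollary~\ref{cor:concave} to $y+\beta\one$ with $\alpha=\sqrt\beta$
and $\varepsilon=1$. For large $\beta$ its second condition follows from the first, so
$\P_\infty(B_\cap)\ge\P(\xi\le\sqrt\beta)$.

If $y$ is not affine, it has positive distance from the closed cone of concave vectors or
from that of convex vectors. Then (ii) yields the second assertion of (i). If $y$ is
affine, then $e(0)$ lies in the range of $H$. By Corollary~\ref{cor:lin}(i) with a large
$T$, the residual then reaches norm $r_*/8$ or less with limiting probability arbitrarily
close to $1$. Here we use that $r_*$ does not depend on $n$.
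Proposition~\ref{prop:disp}(iv) now gives $\P_\infty(\lim_t\risk(t)=0)=1$.
\end{proof}

\subsection{Probabilistic error analysis for fixed learning rates}\label{sub:fixed}

We rescale the neurons by putting $u_k=\theta_k/|a_k|$ and $\omega_k=w_k/|a_k|$, and we
let $v(t)=h\sum_{j<t}Z^\top e(j)$. The second entry of $v(t)$ equals $b(t)$. Input $i$ is
\emph{active} for $u\in\R^2$ if $\ip u{z_i}>0$. By \eqref{eq:gd},
\begin{equation}\label{eq:u}
 u_k(t+1)=u_k(t)+\sgn(a_k)\,h\sum_{i\text{ active}}e_i(t)z_i .
\end{equation}
A neuron that has been in $S_+$ at all times before $t$ therefore satisfies
$u_k(t)=(\omega_k,0)+\sgn(a_k)v(t)$. For $u=(u^{(1)},u^{(2)})$ with $u^{(1)}\neq0$ we
call $-u^{(2)}/u^{(1)}$ the \emph{kink} of $u$.

\begin{lemma}\label{lem:convex}
Let $r\in\R^m\setminus\{0\}$ be convex with $Z^\top r=0$, and let
\[
 g(\tau)=\sum_ir_i\max\{\tau-x_i,0\}=\sum_ir_i\max\{x_i-\tau,0\}.
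\]
Then $r_1>0$, $r_m>0$, $g>0$ on $(x_1,x_m)$, and $\ip rq\le0$ for all concave $q\in\R^m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The function $g$ vanishes outside $(x_1,x_m)$, and its slope jumps by $r_i$ at $x_i$. The
indices with $r_i<0$ form a nonempty interval. The slope of $g$ is therefore first
non-negative and then non-positive, so $g$ is unimodal and non-negative. This gives
$r_1\ge0$. If $r_1=0$, convexity would give $r_2<0$ and hence $g(x_3)<0$. So $r_1>0$, and
likewise $r_m>0$. Unimodality now shows that $g>0$ on $(x_1,x_m)$. The last assertion
holds because a concave vector is an affine vector minus a non-negative combination of
the vectors $(\max\{x_i-x_j,0\})_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Since $\norm H\le\operatorname{tr}H\le m(x_m^2+2)$, we have $h\norm H\le1$.
Lemma~\ref{lem:convex} applies to $r=y-\alpha x-\beta\one$. We have $e(0)=r+Z\nu$ with
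$\nu=(\alpha-\xi_n,\beta)$. At the cost of an arbitrarily small probability, we restrict
$\alpha-\xi_n>0$ to a compact subset of $(0,\infty)$. All constants below are uniform on
this set and independent of $n$, $h$, and $t$. Fix a small $\delta>0$. We show by
induction that, with high probability,
\begin{equation}\label{eq:boot}
 \norm{e(j)-e(0)+ZDv(j)}\le\delta\qquad\text{for all }j .
\end{equation}
This is clear for $j=0$. Assume it for all $j\le t$.

The difference $v-v^\nu$ obeys a linear recursion with the matrix $I-hMD$ and a forcing
term of norm at most $Ch\delta$. This matrix contracts the norm $\norm{D^{1/2}\,\cdot\,}$
by the factor $1-h\lambda$. Hence
\begin{equation}\label{eq:close}
\begin{aligned}
 \norm{v(j)-v^\nu(j)}&\le C\delta\min\{hj,1\}&&\text{for }j\le t+1,\\
 \norm{e(j)-r}&\le C\delta+C\exp(-\lambda hj)&&\text{for }j\le t .
\end{aligned}
\end{equation}
In particular, $\norm v$ and $\norm e$ are bounded by a constant $B$ on these ranges. For
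small $\delta$, Lemma~\ref{lem:adm} gives $\ip{v(j)}{z_i}\ge0$ for $j\le t+1$. Up to time
$t+1$, all neurons with $w_k>0$ therefore remain in $S_+$, except possibly those in
\[
 \cK=\{k\colon a_k<0,\ 0<\omega_k\le B\max\nolimits_i\norm{z_i}/x_i\}.
\]

We claim that $u=u_k$ is bounded by a constant up to time $t+1$ for every $k\in\cK$. Fix
$T$ with $\exp(-\lambda T)\le\delta$. Up to time $\lceil T/h\rceil$ the claim follows
from \eqref{eq:u}. Afterwards we have $\norm{e-r}\le C\delta$, and in particular
$e_1,e_m>0$. Choose a constant $L$ such that $\ip{v-(L,0)}{z_i}\le-B\norm{z_i}^2$ for all
$i$ whenever $\norm v\le B$. Put $\bar u=u+v-(L,0)$. If $I$ is the set of inactive
inputs, one step changes $\bar u$ by $h\sum_{i\in I}e_iz_i$. The set $I$ is an initial or
a final segment of $\{1,\dots,m\}$, and we distinguish three cases.
\begin{itemize}
\item Let $\#I\le1$. If $I$ is empty, $\bar u$ does not change. If $I=\{i\}$, then
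$i\in\{1,m\}$, and $\norm{\bar u}^2$ changes by
$he_i(2\ip{\bar u}{z_i}+he_i\norm{z_i}^2)\le0$.
\item Let $2\le\#I\le m-2$. The kink $\tau$ of $u$ lies in $[x_2,x_{m-1}]$, so
$\sum_{i\in I}r_i\ip u{z_i}=-|u^{(1)}|g(\tau)\le-c\norm u$. For small $\delta$, the
change of $\norm{\bar u}^2$ is at most $h(C-c\norm u)$. This is negative once
$\norm{\bar u}$ exceeds a constant.
\item Let $\#I\ge m-1$. If no input is active, $u$ never moves again. Otherwise only one
input $i\in\{1,m\}$ is active, and $u$ moves in the direction $-z_i$. This activates no
other input, and the movement ends when $i$ becomes inactive. The remaining displacement
is at most $\norm u+B\norm{z_i}$.
\end{itemize}
Since single steps are bounded, the claim follows.

Let $\mu=\sum_{k\notin\cK,\,w_k>0}a_k^2$. The neurons outside $\cK$ and the output bias
together contribute $\mu Zv(t+1)+b(t+1)\one$ to $f(t+1)-f(0)$, and
$ZDv=Zv+b\one$. By the claim, the left side of \eqref{eq:boot} at $j=t+1$ is at most
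$C(|\mu-1|+\sum_{k\in\cK}a_k^2)$, where $C$ may depend on $\delta$. This expression does
not depend on $t$ or $h$. It tends to $0$ in probability, as in the proof of
Lemma~\ref{lem:lin}. On the event that it is at most $\delta$, the induction is complete.

All $f(t)$ are then concave. Lemma~\ref{lem:convex} gives
$\norm{e(t)}\norm r\ge\ip{e(t)}r\ge\norm r^2$, that is, $\risk(t)\ge\aff$. The upper
bound on $\limsup_t\risk(t)$ follows from \eqref{eq:close} for small $\delta$.
\end{proof}

\subsection{Convergence beyond the range of the Gram matrix}\label{sub:beyond}

We now show that a neuron which enters the data late would grow without bound unless the
risk fell below $\aff$. Escape arguments of this kind are used by Chizat \&
Bach~\cite{CB} in the mean-field regime.

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
\emph{Choice of the offset.} The matrix $DM$ has positive entries and two positive
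eigenvalues. Let $\nu'$ be its positive Perron eigenvector. Let $\nu''$ be an eigenvector
for the other eigenvalue, with the sign chosen so that $\ip{D^{-1}\nu''}{z_1}\ge0$. Let
$\mathcal C$ be the nonempty open cone of all vectors in $(0,\infty)^2$ that are strictly
positive combinations of $\nu'$ and $\nu''$, and fix $(\alpha_0,\beta_0)\in\mathcal C$.
For $\nu=(\nu_1,\nu_2)\in\mathcal C$ put
\[
 \bar v(s)=D^{-1}(I-\exp(-sDM))\nu,\qquad\psi(s)=\ip{\bar v(s)}{z_1}/x_1 .
\]
The function $\psi$ is strictly increasing by the choice of $\mathcal C$. By
Lemma~\ref{lem:adm} with $h\searrow0$ we have $\bar v\ge0$. Hence
$\psi(s)=\max_i\ip{\bar v(s)}{z_i}/x_i$.

Write $e(0)=r+Z\nu$ with $Z^\top r=0$. The vector $r$ does not depend on $K$ or on the
initialization, and Lemma~\ref{lem:convex} applies to $-r$. For each sufficiently large
$K$, the random vector $\nu$ lies in a fixed compact subset of $\mathcal C$ with limiting
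probability as close to $1$ as we wish. We fix such a $K$ and work on this event.

\emph{A neuron that enters late.} Let $\delta>0$ and then $\delta_1>0$ be small in terms
of $r$ and the inputs only. Choose $T$ large and put $t_1=\lfloor T/h\rfloor$. By
Corollary~\ref{cor:lin}(i), with high probability and for small $h$, we have
$\norm{e(t_1)-r}\le\delta_1$, and $v(t)$ is as close to $\bar v(ht)$ as we wish for
$ht\le T+1$. For each fixed nondegenerate interval in $(0,\infty)$, a given neuron has
$a_k<0$ and $\omega_k$ in that interval with probability at least $cn^{-1/2}$. By
compactness and independence, with high probability some neuron has $a_k<0$ and
$\omega_k$ in the middle third of $[\psi(T),\psi(T+1)]$. This neuron $u$ first leaves
$S_+$ at a time between $t_1$ and $(T+1)/h$. For large $T$ it has $u^{(2)}\le-\nu_2/4$ at
that time, so its kink is then $x_1+O(h)$.

\emph{The risk must drop.} Suppose that $\norm{e(t)}^2\ge\norm r^2-\delta_1$ for all $t$.
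The left side of Proposition~\ref{prop:disp}(ii) bounds $\norm{e(t)-e(s)}$ up to a factor
that depends only on the inputs. For small $\delta_1$ and $h$ we thus obtain
$\norm{e(t)-r}\le\delta$ for all $t\ge t_1$.

While the kink of $u$ lies in $[x_1,x_2)$, the increment \eqref{eq:u} equals
$h(r_1z_1+O(\delta))$. Both of its entries are at most $-ch$. The kink therefore
increases and reaches or passes $x_2$ after finitely many steps, with
$\norm u\ge\nu_2/4$. While the kink lies in $[x_{m-1},x_m)$, the increment $-he_mz_m$ has
positive entries, and the kink decreases. As long as $\norm u\ge\nu_2/4$, the kink moves
by $O(h)$ per step, so from now on it stays within $O(h)$ of $[x_2,x_{m-1}]$. In this
region Lemma~\ref{lem:convex} gives
\[
 \ip{u(t+1)-u(t)}{u(t)}=-h\ip{e(t)}{\varphi(u(t))}\ge ch\norm{u(t)} .
\]
Hence $\norm u$ grows by at least $ch$ in every further step. This contradicts
Proposition~\ref{prop:disp}(ii). We have proved the first assertion with
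$\varrho=\delta_1/m$.

\emph{Three inputs.} Let $m=3$. If $V\in\mathcal V$ does not contain $x$, then
$\dist(y,V)\ge K\alpha_0\dist(x,V)-\norm{y^0}>\norm r$ for large $K$. If $V$ contains
$x$, then $y-P_Vy\in\{r,0\}$. So no nonzero element of $\cR$ has norm less than
$\norm r$. By items (i) and (iii) of Proposition~\ref{prop:disp}, after the drop the
residual reaches norm $r_*/8$ or less. Item (iv) then gives $\risk(t)\to0$.
\end{proof}

\subsection{Characterization of the activation functions}

\begin{proof}[Proof of Theorem~\ref{thm:activation}]
Item (i) follows from Lemma~\ref{lem:gram} and Corollary~\ref{cor:lin}(ii).

For (ii), let $s_-$ and $s_+$ be the slopes of $\sigma$ on the negative and the positive
half-line. Changing the signs of $\sigma$ and of all $a_k$ if necessary, we may assume
that $\Delta=s_+-s_->0$. Put $\Sigma=s_++s_-$, choose $L>0$ with $\Delta L^2>|\Sigma|$,
and take the inputs $\pm L,\pm2L,\pm3L$. We regard vectors in $\R^6$ as functions on the
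inputs. For every even $p$, a direct computation gives
\[
 A_\pm^\top p=\tfrac12\bigl(\pm\Delta\ip{|x|}p,\ \Sigma\ip\one p\bigr),\qquad
 Hp=\bigl(\tfrac12\Delta^2|x||x|^\top+(1+\tfrac12\Sigma^2)\one\one^\top\bigr)p .
\]
Let $p$ be the positive Perron eigenvector of the matrix on the right. It is a linear
combination of $|x|$ and $\one$. It is therefore even, affine on the positive inputs, and
an eigenvector of $H$ with an eigenvalue $\lambda_p>0$. Since
$\ip{|x|}p\ge L\ip\one p$, the choice of $L$ gives
$A_\pm^\top p\in S_\pm=\{u\colon\pm Lu^{(1)}>|u^{(2)}|\}$. As
$h\sum_{j<t}(I-hH)^jp=\lambda_p^{-1}(1-(1-h\lambda_p)^t)p$, there exists $\kappa>0$ such
that $Kp$ is $\kappa$-admissible for all $K>0$.

Consider the nonempty open set of labels $y=Kp+q$ with $\norm q<2$ and
$q(L)-2q(2L)+q(3L)>1$. We have $\norm{e(0)-Kp}\le2+\norm{f(0)}$, and the second moment of
$f(0)$ is bounded in $n$. For large $K$, condition (a) of Proposition~\ref{prop:barrier}
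thus holds for $Kp$ with probability at least $1-\varepsilon$. Conditions (b) and (c)
hold with high probability. On the intersection of these events, for small $h$, every
$f(t)$ is concave on $\{L,2L,3L\}$. The second difference of $e(t)$ on these three inputs
then exceeds $1$. Hence $\norm{e(t)}^2\ge\frac16$ and $\risk(t)\ge\frac1{36}$ for all
$t$.
\end{proof}

\end{document}
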